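# The Price of Depth in Fault Tolerant NAT Structure Extraction from Partial Interaction Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a non-impeding noisy-AND tree (NAT) is acquired from reports on whether pairs of causes reinforce or undermine each other. When some reports are missing and others are wrong, exact extraction is NP-hard. We study how well extraction can be done in polynomial time. Suppose that some NAT with at most $d\ge 3$ levels of gates contradicts at most a fraction $\varepsilon\le 1/100$ of the reports, and let $p=1/(1+\varepsilon^{-1/(2d-2)})$. We give a randomized algorithm that returns a NAT, possibly a deeper one, whose error is at most $7p$ and lies at least $(1/2-p)/16$ below $1/2$. These bounds do not depend on the number of causes or on where the missing and wrong reports are located. Assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, both the error and its margin below $1/2$ are optimal up to absolute constant factors, for every such $d$ and $\varepsilon$. Under the same assumptions, when depth is unbounded, no efficient algorithm can guarantee to beat error $1/2$ by a constant, even on almost valid patterns. In graph terms, these are matching bounds for the cograph sandwich problem with errors.

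**Keywords:** Bayesian networks; causal models; non-impeding noisy-AND trees; cographs; semidefinite programming; hardness of approximation

## 1. Introduction

A NAT model represents a conditional probability table (CPT) of a Bayesian network by a tree of gates and a linear number of parameters [2]. The tree assigns one bit to each pair of causes, $r$ (reinforcing) or $u$ (undermining). These pairwise causal interaction (PCI) bits determine the tree [3], so a NAT can be acquired by collecting them from an expert, from data or from a CPT. The collected pattern may be *partial*, with bits missing. It may also be *invalid*, agreeing with no NAT.

Xiang [1] extracts NATs from all such patterns by searching for bipartitions of the causes. On invalid input the method finds a NAT that contradicts the fewest bits. Its time bound is exponential in the numbers of causes, missing bits and wrong bits, and [1] ends by naming efficient extraction from invalid patterns as a subject for further research. We ask how much fault tolerance an efficient method can have.

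Related work uses the language of graphs. A NAT is a cotree, and the $r$-bits of a valid full pattern form a cograph [4]. Validity of a partial pattern is the cograph sandwich problem, which is solvable in polynomial time [5]. Minimizing the number of contradicted bits is NP-hard even for full patterns [6]. Dondi, Lafond and El-Mabrouk [7] treat weighted bits, which include missing ones. For $n$ causes they give an $n$-approximation, and they exclude constant factors under the Unique Games Conjecture (UGC). If a fraction $\varepsilon$ of the bits is wrong, their guarantee is error $n\varepsilon$, which says nothing for fixed $\varepsilon$ and large $n$. For NATs with two levels the problem is correlation clustering, where error $O(\sqrt{\varepsilon}\log(1/\varepsilon))$ is attainable [8]. We know of no earlier guarantee for three or more levels that tends to zero with $\varepsilon$ independently of $n$.

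Guarantees of this kind are called robust [9]. They have been studied mainly for constraints over a fixed finite domain [10], whereas a NAT has an unbounded number of gates. On the negative side, ordering constraints [11] and constraints on the shape of a tree [12] resist approximation under the UGC. PCI bits depend on gate types as well as shape.

This work finds the tradeoff between depth and fault tolerance. Let $d\ge3$ bound the depth of a NAT with error at most $\varepsilon\le1/100$. Assume the UGC and NP $\not\subseteq$ BPP, and allow the output NAT any depth. We show that the best error $E$ that can be guaranteed in randomized polynomial time satisfies

$$E=\Theta\big(\varepsilon^{1/(2d-2)}\big),\qquad \tfrac12-E=\Theta\Big(\min\Big\{1,\frac{\log(1/\varepsilon)}{d}\Big\}\Big),$$

with absolute constants. Hence, for a fixed small target error, the tolerable fraction of wrong bits falls exponentially with depth. The algorithms need no complexity assumption. A proof of the UGC [13] is given in a recent preprint [14]; we keep it as an explicit hypothesis.

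The algorithms replace the search for bipartitions by a race among random bipartitions, drawn from a semidefinite relaxation at rates that decrease geometrically with the level. Random hyperplanes are due to Goemans and Williamson [15], and geometrically spaced numbers of them are used in [10]. The lower bounds start from the PCI cores of [1]. We construct invalid patterns whose invalidity, as seen by the relaxation, shrinks by a fixed factor with each added level. We turn them into hard instances by the method of [16, 17], with a coarsening step in the spirit of [11, 12].

Section 2 gives background and Section 3 specifies the task. Section 4 introduces the relaxation and the race, and Section 5 presents the extraction algorithms. Section 6 constructs the invalid patterns, and Section 7 derives hardness from them. Section 8 combines the bounds.

## 2. Background

Only the topology of NAT models is needed here.

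**Definition 1.** *A **NAT** $T$ over a set $C$ of $n\ge2$ causes is a tree of gates in which each cause is an input of exactly one gate. Each gate has at least two inputs and has type $u$ (direct) or $r$ (dual), and adjacent gates differ in type. The output gate is at level 1, and a gate that feeds level $i$ is at level $i+1$. The **depth** of $T$ is its highest gate level. For causes $x\ne y$, the bit $T(x,y)$ is the type of the first gate at which their paths to the output meet.*

We also build trees that have gates with fewer than two inputs, or adjacent gates of equal type. Removing the former and merging the latter gives a NAT with the same bits and no greater depth, and we do so without further mention. In particular, restricting a NAT to a subset of causes gives a NAT. So does replacing a cause by a gate over new causes.

A *PCI pattern* $\pi$ assigns a bit $\pi(x,y)\in\{u,r\}$ to each pair in a nonempty set of *defined* pairs. A pair assigned $c$ is a *$c$-bit*. The pattern is *valid* if some NAT agrees with all its bits. Theorem 1 records two known facts about cographs [1, 4].

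**Theorem 1.** *Let $T$ be a NAT over $C$.*

1. *Every $S\subseteq C$ with $|S|\ge2$ has a bipartition across which all bits of $T$ are equal.*
2. *There are two linear orders of $C$ such that $T(x,y)=u$ iff the orders agree on $x,y$. Hence there are at most $(n!)^2$ valid full patterns.*

Proof: For (1), restrict $T$ to $S$, and separate the causes under one input of the output gate from the rest. For (2), order the inputs of each gate and read the causes from left to right. For the second order, do the same after reversing the inputs of every $r$ gate. □

Following [1], and extending the term to partial patterns, we call a pattern a *PCI core* if its $r$-bits and its $u$-bits each form a connected graph on all its causes. By Theorem 1 (1), a pattern that contains a core is invalid.

## 3. Fault Tolerant NAT Structure Extraction

**Definition 2.** *The **error** $err(T,\pi)$ is the fraction of defined pairs on which $T$ and $\pi$ differ. Its minimum over all NATs is $opt(\pi)$. Its minimum over NATs of depth at most $d$ is $opt_d(\pi)$.*

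The input of the task is a pattern $\pi$ with $opt_d(\pi)\le\varepsilon$. The output is a NAT of small error. Nothing is assumed about which bits are missing or wrong, or about how many inputs a gate has. A single gate of the more frequent type has error at most $1/2$, which is the baseline.

Throughout, $0<\varepsilon\le1/100$ and

$$K=\varepsilon^{-1/(2d-2)},\qquad p=\frac1{1+K},\qquad \beta=1-2p=\frac{K-1}{K+1}=\tanh\frac{\ln(1/\varepsilon)}{4d-4}.$$

**Example 1.** *Let $\varepsilon=10^{-8}$. For $d=3$ we have $K=100$ and $p=1/101$. For $d=5$ we have $K=10$ and $p=1/11$. As $d$ grows, $p$ tends to $1/2$.*

## 4. Random Bipartitions of Causes

### 4.1. A Relaxation by Levels

Fix alternating types $c_1,\dots,c_d$. For a defined pair $\{x,y\}$, call level $i$ *right* if $c_i=\pi(x,y)$, and *wrong* otherwise.

**Definition 3.** *A **relaxed NAT** is a sequence $M_0,\dots,M_d$ of positive semidefinite matrices indexed by $C$, with unit diagonals. Here $M_0$ is the all-ones matrix, $M_d$ is the identity, and $M_{i-1}\ge M_i$ entrywise. Its **cost** is the average, over defined pairs, of*

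$$z(x,y)=\sum_{i\text{ wrong}}\big(M_{i-1}(x,y)-M_i(x,y)\big).$$

Given a NAT of depth at most $d$ with output type $c_1$, let $M_i(x,y)=1$ if $x=y$ or if $x,y$ first meet at a level greater than $i$. Let $M_i(x,y)=0$ otherwise. These are matrices of equivalence relations, and they form a relaxed NAT whose cost is the error of the NAT.

Thus, if $opt_d(\pi)\le\varepsilon$, semidefinite programming for both choices of $c_1$ finds a relaxed NAT of cost at most $1.02\,\varepsilon$ in polynomial time. The factor $1.02$ allows for numerical error. Fix this solution, and write $M_i(x,y)=\langle v_x^i,v_y^i\rangle$ with unit vectors $v_x^i$.

For a defined pair $\{x,y\}$, let $t_i$ be the angle between $v_x^i$ and $v_y^i$ divided by $90^\circ$. Then $0=t_0\le t_1\le\dots\le t_d=1$. Put

$$\Delta_i=t_i-t_{i-1},\qquad w=\sum_{i\text{ wrong}}\Delta_i.$$

**Theorem 2.** *The average of $w$ over defined pairs is at most $1.01\sqrt\varepsilon$.*

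Proof: We have $t_i=h(1-M_i(x,y))$, where $h(z)=\arccos(1-z)/90^\circ$ is increasing and concave on $[0,1]$, and $h(0)=0$. For $0\le t\le1$,

$$1-\cos(t\cdot90^\circ)=2\sin^2(t\cdot45^\circ)\ge t^2,$$

so $h(z)\le\sqrt z$. The number $w$ is the total increase of $h$ over non-overlapping intervals of total length $z(x,y)$. By concavity, sliding these intervals towards 0 cannot reduce that increase. Hence $w\le\sqrt{z(x,y)}$, and Jensen's inequality gives the result. □

### 4.2. Races

The algorithms grow a tree from the output gate towards the causes. A *block* is a set of causes not yet separated from each other. Initially $C$ is the only block. Algorithm 1 refines the blocks for a given duration, with a rate for each level.

**Algorithm 1.** $Race(\lambda_1,\dots,\lambda_d;\ duration)$

1. Start independent Poisson clocks, where clock $i$ has rate $2\lambda_i$.
2. When clock $i$ rings, draw a standard Gaussian vector $g$.
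3. For each block $X$, let $X^+=\{x\in X:\langle g,v_x^i\rangle\ge0\}$. If $\emptyset\ne X^+\ne X$, replace $X$ by a gate of type $c_i$ whose inputs are the blocks $X^+$ and $X\setminus X^+$.
4. Repeat lines 2 and 3 until the duration ends or all blocks are singletons.

For a defined pair, let

$$R=\sum_{i\text{ right}}\lambda_it_i,\qquad W=\sum_{i\text{ wrong}}\lambda_it_i.$$

Write $\phi(s)=(1-e^{-s})/s$, with $\phi(0)=1$. This function is decreasing, and $\phi(s)\le\min\{1,1/s\}$.

**Theorem 3.** *Suppose a defined pair lies in one block when a race starts. After duration 1, it has received the right bit with probability $R\,\phi(R+W)$, has received the wrong bit with probability $W\phi(R+W)$, and remains in one block with probability $e^{-R-W}$. If the duration is infinite and $\lambda_d>0$, it receives the wrong bit with probability $W/(R+W)$.*

Proof: The hyperplane drawn at a ring of clock $i$ separates $v_x^i$ from $v_y^i$ with probability $t_i/2$. The separating rings therefore form independent Poisson processes of rates $\lambda_it_i$. The first such ring fixes the bit. Its time is exponential with rate $R+W$. Independently of that time, it comes from a wrong level with probability $W/(R+W)$. □

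## 5. NAT Extraction by Races

In this section we assume $opt_d(\pi)\le\varepsilon$.

### 5.1. Extraction with Small Error

At a wrong level the angle of a pair hardly grows, by Theorem 2. The preceding level is right and has almost the same angle. If its clock is $K$ times faster, it should separate the pair first.

**Algorithm 2.** $ExtractShallow(\pi,d,\varepsilon)$

1. Set $\lambda_i=K^{d-1-i}$ for $i=1,\dots,d$, and run $Race$ for duration 1.
2. Set $\lambda_i=0$ for $i<d-2$, and run $Race$ for infinite duration.
3. Return the tree.

Line 1 has $O(d/\sqrt\varepsilon)$ rings in expectation. In line 2, each ring of clock $d$ separates any remaining pair with probability $1/2$, so the expected number of rings is $O(K^2\log n)$.

**Theorem 4.** *For $d\ge3$, the expected error of Algorithm 2 is at most $6/K$.*

Proof: Fix a defined pair. Since $t_0=0$, and each wrong level $i\ge2$ follows a right level, in line 1 we have

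$$W=\sum_{i\text{ wrong}}\lambda_i(t_{i-1}+\Delta_i)\le R/K+K^{d-2}w.$$

By Theorem 3, line 1 gives the wrong bit with probability at most $1/K+K^{d-2}w$.

In line 2, levels $d-2,d-1,d$ have rates $K,1,1/K$. There are two cases.

(Case 1) Level $d-1$ is wrong. Then $R=Kt_{d-2}+1/K$ and $W=t_{d-1}\le t_{d-2}+w$. Line 2 gives the wrong bit with probability at most $W/R\le1/K+Kw$.

(Case 2) Level $d-1$ is right. Then $1-w\le R=t_{d-1}\le1$ and $W\le K(t_{d-3}+w)+1/K$. We have $W/(R+W)\le W+1-R$, because the left side is at most $W$ when $R+W\ge1$, and at most $1-R$ otherwise. So a pair that survives line 1 receives the wrong bit with probability at most

$$Kt_{d-3}+(K+1)w+1/K.$$

If $d=3$, the first term is zero. If $d>3$, the pair survives line 1 with probability at most $\exp(-K^2t_{d-3})$, and $Kt\exp(-K^2t)\le1/(eK)$ for all $t\ge0$. Hence line 2 contributes at most $(1+1/e)/K+(K+1)w$.

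In both cases the total is at most $(2+1/e)/K+3K^{d-2}w$. Average over pairs, and use Theorem 2 and $K^{d-2}\sqrt\varepsilon=1/K$. The result is at most $(2+1/e+3.03)/K<6/K$. □

### 5.2. Extraction for Deep NATs

When $d$ is large relative to $\log(1/\varepsilon)$, $K$ is near 1 and Theorem 4 says nothing. Algorithm 3 uses rates for which $R-W$ telescopes.

**Algorithm 3.** $ExtractDeep(\pi,d,\varepsilon)$

1. Set $J=K^{1/4}$ and $\eta=(J-1)/(J+1)$.
2. Set $a_i=\eta J^{d-i}$ for $i=1,\dots,d$, and $a_{d+1}=0$.
3. Run $Race$ with $\lambda_i=a_i+a_{i+1}$ for duration 1.
4. Turn each remaining block into one gate of uniformly random type, and return the tree.

**Theorem 5.** *The expected error of Algorithm 3 is at most $1/2-(1/2-p)/15$.*

Proof: Fix a defined pair. Let $\sigma_i=1$ at right levels and $\sigma_i=-1$ at wrong levels, and let $Z=\sum_ja_j\Delta_j$. The signs alternate, so $\sum_{i\ge j}\sigma_i\lambda_i=\sigma_ja_j$. Therefore

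$$R-W=\sum_j\sigma_ja_j\Delta_j\ge Z-2a_1w,$$

$$R+W=\sum_j\Big(a_j+2\sum_{i>j}a_i\Big)\Delta_j\le\Big(1+\frac2{J-1}\Big)Z=Z/\eta.$$

Also $Z\ge a_d=\eta$, because $\sum_j\Delta_j=1$. Hence $Z\ge\eta\max\{1,R+W\}$.

Line 4 favors neither bit. By Theorem 3 and the inequality $\max\{1,s\}\phi(s)\ge1-1/e$,

$$P(\text{right})-P(\text{wrong})=(R-W)\phi(R+W)\ge\eta\big(1-1/e-2J^{d-1}w\big).$$

We have $J^{d-1}\sqrt\varepsilon=\varepsilon^{3/8}<0.178$. By Theorem 2, the average of the right side exceeds $4\eta/15$. Concavity of $\tanh$ gives $\eta=\tanh(\frac18\ln K)\ge\frac14\tanh(\frac12\ln K)=\beta/4$. So the expected error is at most $1/2-\beta/30$, as claimed. □

### 5.3. Extraction without Increasing Depth

Algorithms 2 and 3 may return NATs deeper than $d$. Running the levels one after another preserves depth, at the cost of a logarithmic factor.

**Theorem 6.** *For $d\ge2$, a NAT of depth at most $d$ and expected error at most $3(\sqrt\varepsilon\ln(1/\varepsilon))^{1/(d-1)}$ can be extracted in expected time polynomial in $n$, $d$ and $1/\varepsilon$.*

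Proof: Let $\Lambda=\ln(1/\varepsilon)$, $J=(\Lambda\sqrt\varepsilon)^{-1/(d-1)}>1$ and $\lambda_i=\Lambda J^{d-1-i}$. For $i=1,\dots,d-1$ in turn, run a race of duration 1 that uses only clock $i$. Then turn each remaining block into a gate of type $c_d$. After merging gates, the depth is at most $d$.

Let $s_i$ be the probability that a given defined pair lies in one block after race $i$, with $s_0=1$. A wrong race $i\ge2$ separates it with probability at most

$$s_{i-1}\lambda_it_i\le s_{i-1}\lambda_{i-1}t_{i-1}/J+\lambda_1\Delta_i\le(s_{i-2}-s_{i-1})/J+\lambda_1\Delta_i,$$

where we used $xe^{-x}\le1-e^{-x}$. For $i=1$ the bound is $\lambda_1\Delta_1$. These terms sum to at most $1/J+\lambda_1w$.

If level $d$ is wrong, the final step adds $s_{d-1}\le e^{-\Lambda(1-w)}\le\varepsilon+w$, by convexity in $w$. The expected error is thus at most $2.01/J+\varepsilon+1.01\sqrt\varepsilon$. This is less than $3/J$, since $1/J\ge\Lambda\sqrt\varepsilon\ge4\sqrt\varepsilon$. □

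For $d=2$, Theorem 6 recovers the bound of [8].

## 6. Stretched PCI Cores

We now turn to lower bounds. We need invalid patterns in which either kind of bit can be made longer than the other.

**Definition 4.** *A pattern $\Gamma$ has **stretch** $L>1$ if, for each $c\in\{u,r\}$, its causes can be mapped to unit vectors whose inner product is $0$ on every $c$-bit and $1-1/L$ on every other bit.*

Such a pattern has a relaxed NAT of very low cost. Take $c_1=r$. For $1\le i\le d-1$, take the vectors of Definition 4 for $c=c_i$, multiply them by $\sqrt{L^{i+1-d}}$, and append the coordinate $\sqrt{1-L^{i+1-d}}$. Call the resulting unit vectors $w_z^i$, where $z$ ranges over the causes of $\Gamma$. On every $c$-bit their inner product is

$$\rho_i^c=\begin{cases}1-L^{i+1-d}&\text{if }c=c_i,\\ 1-L^{i-d}&\text{if }c\ne c_i.\end{cases}\tag{1}$$

Put $\rho_0^c=1$ and $\rho_d^c=0$. Each sequence $\rho_0^c,\dots,\rho_d^c$ is nonincreasing. At wrong levels,

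$$\rho_0^u-\rho_1^u=L^{1-d},\qquad \rho_{i-1}^c-\rho_i^c=0\quad(2\le i\le d,\ c\ne c_i).\tag{2}$$

Thus the cost on defined pairs is divided by $L$ with each added level, while $opt(\Gamma)$ stays fixed. Only (1) and (2) are used below. Theorem 7 gives patterns of large stretch.

**Theorem 7.** *For each integer $k\ge2$ there is a PCI core $\Gamma$ with $opt(\Gamma)\ge1/(4k)$ and stretch $L\ge k^2$.*

Proof: The causes are the integers modulo $4k$. Let $b=2k+1$, so that $b^2\equiv1$. The $r$-bits are the pairs $\{z,z+1\}$, and the $u$-bits are the pairs $\{z,z+b\}$. They form two Hamiltonian cycles, which share no pair because $k\ge2$.

Every bipartition is crossed by at least two bits of each cycle. By Theorem 1 (1), every NAT contradicts at least 2 of the $8k$ bits.

Let $\theta=90^\circ/k$, and map $z$ to

$$w_z=\frac{(\sqrt{\cos\theta},\ \cos z\theta,\ \sin z\theta)}{\sqrt{1+\cos\theta}}.$$

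Since $b\theta=180^\circ+\theta$, the inner product on $u$-bits is 0. On $r$-bits it is $2\cos\theta/(1+\cos\theta)=1-\tan^2(\theta/2)$. Multiplication by $b$ exchanges the two cycles, so $z\mapsto w_{bz}$ is the other map required. Hence $L=\cot^2(45^\circ/k)$. By convexity, $\tan(45^\circ/k)\le1/k$. □

Theorem 8 gives patterns of small stretch on which every NAT has error near $1/2$. We use three standard results.

- A graph in which every nonempty vertex set $S$ spans at most $2|S|-2$ edges is a union of two forests [18].
- For a class of vectors in $\{\pm1\}^M$ of VC dimension at most $V$, the expected maximum inner product with a uniformly random sign vector is $O(\sqrt{VM})$ [19, Section 8.3].
- A symmetric $m\times m$ matrix with zero diagonal and independent uniform signs above it has expected spectral norm $O(\sqrt m)$ [19, Section 4.4].

**Theorem 8.** *There is an absolute constant $A_0\ge1$ with the following property. For each $m\ge2$, some full pattern $\Gamma$ over $m$ causes has $opt(\Gamma)\ge1/2-A_0/\sqrt m$, and has stretch $L$ for every $L>1$ with $1-1/L\le1/(A_0\sqrt m)$.*

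Proof: We first show that valid full patterns have VC dimension at most $2m-3$. Given at least $2m-2$ pairs, choose a minimal set $S$ of two or more causes that spans at least $2|S|-2$ of them. Keep exactly $2|S|-2$ of the pairs inside $S$. By minimality and [18], they split into two forests, and by counting, both are spanning trees of $S$. Assigning $r$ to one tree and $u$ to the other gives a core. So the given pairs are not shattered.

Choose the bits of $\Gamma$ independently and uniformly. Encode them in a symmetric matrix $B$ with zero diagonal, with $+1$ for $r$ and $-1$ for $u$. There are $m(m-1)/2$ bits, so the expectation of $1/2-opt(\Gamma)\ge0$ is $O(1/\sqrt m)$. The expectation of $\|B\|$ is $O(\sqrt m)$. By Markov's inequality, for a suitable $A_0$ some outcome has both $opt(\Gamma)\ge1/2-A_0/\sqrt m$ and $\|B\|\le A_0\sqrt m$.

The adjacency matrices of the two kinds of bits are $B_\pm=(\mathbf 1\mathbf 1^\top-I\pm B)/2$. Their eigenvalues are at least $-(1+\|B\|)/2\ge-A_0\sqrt m$. Hence both matrices $I+(1-1/L)B_\pm$ are positive semidefinite. They are the Gram matrices required by Definition 4. □

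## 7. Hardness of Fault Tolerant Extraction

### 7.1. Tools

A *unique game* is a bipartite graph with a permutation $\sigma_e$ of the labels $[N]=\{1,\dots,N\}$ on each edge $e=(a,v)$. A labeling $\ell$ satisfies $e$ if $\ell(a)=\sigma_e(\ell(v))$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The UGC [13] states that for every $\xi>0$ there is an $N$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$.

Call a distinguishing problem *UG-hard* if, for some $\xi>0$ and every fixed $N$, this problem on games reduces to it in randomized polynomial time. If the UGC holds and NP $\not\subseteq$ BPP, no randomized polynomial-time algorithm solves a UG-hard problem.

Let $\Omega$ be a finite set with the uniform distribution. Fix an orthonormal basis of real functions on $\Omega$ that includes the constant 1. Every $f:\Omega^N\to\mathbb R$ is a multilinear polynomial in the variables $\chi(x_j)$, where $\chi$ is a nonconstant basis function. Each monomial has at most one variable for each coordinate $j$.

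The operator $U_\rho$ multiplies monomials of degree $m$ by $\rho^m$. The influence $I_j^D(f)$ is the sum of squared coefficients of the monomials of degree at most $D$ that involve coordinate $j$. Its square root is a seminorm bounded by $\|f\|_2$, and $\sum_jI_j^D(f)\le D\|f\|_2^2$.

We use two published results. Their constants do not depend on $N$.

**Hypercontractivity** [20, Chapter 10]. For each $\Omega$ and $0<\rho<1$ there is $\alpha>0$ such that $\langle h,U_\rho h\rangle\le(\mathbb Eh)^{1+\alpha}$ for all $h:\Omega^N\to[0,1]$.

**Invariance** [21, Section 3]. For each $\Omega$, $0<\gamma<1$ and $\zeta>0$ there are $D$ and $\tau>0$ with the following property. Let $f:\Omega^N\to[0,1]$ have $I_j^D(f)\le\tau$ for all $j$, and let $P$ be the polynomial of $U_{1-\gamma}f$. If its variables are replaced by independent standard Gaussians $G$, then $\mathbb E\,\mathrm{dist}(P(G),[0,1])^2\le\zeta^2$.

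### 7.2. From Stretch to Hardness

Theorem 9 shows that a stretched pattern limits every efficient algorithm. The construction follows [16, 17]. Their analysis concerns finite domains, so we use Theorem 1 (2) to reduce an arbitrary NAT to a bounded number of cells.

**Theorem 9.** *Let $\Gamma$ be a fixed pattern with stretch $L$ and with bits of both values. For fixed $d\ge2$ and $\delta>0$, it is UG-hard to distinguish patterns with $opt_d(\pi)\le L^{1-d}$ from patterns with $opt(\pi)\ge opt(\Gamma)-4\delta$.*

Proof: Let $\omega_c$ be the fraction of $c$-bits among the bits of $\Gamma$. Since $\omega_u<1$, we may decrease $\delta$ so that $\omega_uL^{1-d}+3\delta\le L^{1-d}$.

[Constants] Let $q=\lceil1/\delta\rceil$ and $\Omega=[q]^{d-1}$. We call the elements of $\Omega$ words. Let $\rho=1-L^{1-d}$, and take $\alpha$ from hypercontractivity. Choose an integer $s$, and then $\gamma$ and $\zeta$, such that

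$$2(2/s)^\alpha\le\delta,\qquad s^4\Big(\frac{2\gamma}{1-\rho}+4s^2\zeta\Big)\le\delta.\tag{3}$$

Take $D$ and $\tau$ from invariance. Let $b=\lceil32/\tau\rceil$ and $\Lambda=8D(b+1)^4/\tau$. Finally choose $\xi<\min\{\delta/2,\ \delta\tau/(2\Lambda)\}$.

[Tests] A *$c$-step* acts on a word as follows. It draws $i\in\{1,\dots,d\}$ with probability $\rho_{i-1}^c-\rho_i^c$, keeps the first $i-1$ symbols, and resamples the others uniformly.

Choose the basis on $\Omega$ so that each nonconstant member has a *level* $i\le d-1$. This means that it depends only on the first $i$ symbols and has mean zero given the first $i-1$. Such a function is an eigenfunction of the $c$-step, with eigenvalue $\rho_i^c\in[0,\rho]$. Let $Q_c$ be the operator that applies independent $c$-steps to all $N$ coordinates. A monomial of degree $m$ is an eigenfunction of $Q_c$ with eigenvalue in $[0,\rho^m]$.

Take a unique game with right vertex set $V$, and let $n_0=|V||\Omega|^N$. By taking disjoint copies of the game, we may assume that $n_0$ exceeds any given constant. Replace each right vertex, together with its edges, by $H=n_0^4$ clones. This leaves the value unchanged.

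The causes are the pairs $(v,x)$, where $v$ is a clone and $x\in\Omega^N$. There are $n=n_0^5$ of them. Write $(x\circ\sigma)_j=x_{\sigma(j)}$. A *test* is drawn as follows.

1. Draw a left vertex $a$ with probability proportional to its degree. Draw two independent uniform edges $e=(a,v)$ and $e'=(a,v')$.
2. Draw $c$ with probability $\omega_c$. Draw $x\in\Omega^N$ uniformly, and obtain $y$ from $x$ by independent $c$-steps.
3. Assign the bit $c$ to the causes $X=(v,x\circ\sigma_e)$ and $Y=(v',y\circ\sigma_{e'})$.

Let $fail(T)$ be the probability that $X\ne Y$ and $T(X,Y)\ne c$.

[The pattern] Draw $n_0^6$ independent tests. Discard those with $X=Y$ and those whose pair occurs in another test. The remaining tests form $\pi$.

The clone indices of $v$ and $v'$ are independent and uniform. So $X=Y$ has probability at most $1/H$, and any given pair has probability at most $2/H^2$. The expected fraction discarded is at most $1/H+2n_0^6/H^2=o(1)$. By Theorem 1 (2), there are $\exp(O(n_0^5\log n_0))$ valid full patterns. Hoeffding's inequality and a union bound now show that, with probability $1-o(1)$,

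$$|err(T,\pi)-fail(T)|\le\delta\quad\text{for every NAT }T.\tag{4}$$

[Completeness] Suppose $\ell$ satisfies at least a fraction $1-\xi$ of the edges. For $i=1,\dots,d$, create a gate of type $c_i$ for each string of $i-1$ symbols. The gate of a nonempty string feeds the gate of that string with its last symbol removed. Let cause $(v,x)$ feed the gate of the word $x_{\ell(v)}$. This gives a NAT $T$ of depth at most $d$. Two causes get the bit $c_i$ if their words first differ at position $i$, and the bit $c_d$ if their words are equal.

With probability at least $1-2\xi$, both edges of a test are satisfied. The words of $X$ and $Y$ are then $x_{\ell(a)}$ and $y_{\ell(a)}$, which differ by one $c$-step. Let $i$ be the index drawn by that step. If $i=d$, the words are equal. Otherwise they first differ at position $i$, except with probability $1/q$. By (2), the probability that $c_i\ne c$ is $\omega_uL^{1-d}$. Hence

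$$fail(T)\le\omega_uL^{1-d}+1/q+2\xi.$$

By (4), $opt_d(\pi)\le L^{1-d}$.

[Soundness] Suppose a NAT $T$, of any depth, has $fail(T)<opt(\Gamma)-3\delta$. We show that the game has value greater than $\xi$. Together with (4), this completes the proof.

Let $fail_a(T)$ be the failure probability given $a$. With probability at least $\delta$ over $a$,

$$fail_a(T)<opt(\Gamma)-2\delta.\tag{5}$$

Fix such an $a$, and let $\mu$ be the distribution of $X$ given $a$. Each cause has $\mu$-mass at most $1/H\le1/s$.

(Step 1: cells) Take the two orders of Theorem 1 (2). Cut each into at most $s$ intervals of mass at most $2/s$, by cutting where the cumulative mass passes a multiple of $1/s$. Call the intervals of the first order *rows* and those of the second *columns*. A *cell* is a nonempty intersection of a row and a column.

Choose a representative cause in each cell. For distinct cells $k,l$, let $\psi(k,l)$ be the bit of $T$ on their representatives. Let $\psi(k,k)=u$. If two causes lie in different rows and different columns, their cells determine their relative position in both orders. Their bit in $T$ is then given by $\psi$.

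Define $f_k(x)$ as the probability, over a uniform edge $e=(a,v)$, that $(v,x\circ\sigma_e)$ lies in cell $k$. Then $\sum_kf_k=1$. Given $a$ and $c$, the probability that $X$ lies in $k$ and $Y$ lies in $l$ is $\langle f_k,Q_cf_l\rangle$.

If $h$ is the sum of the $f_k$ over one row, then

$$\langle h,Q_ch\rangle\le\langle h,U_\rho h\rangle\le(2/s)^\alpha\,\mathbb Eh.$$

So $X$ and $Y$ share a row with probability at most $(2/s)^\alpha$. The same holds for columns. By (3) and (5),

$$\Phi:=\sum_c\omega_c\sum_{k,l:\ \psi(k,l)\ne c}\langle f_k,Q_cf_l\rangle\le fail_a(T)+\delta<opt(\Gamma)-\delta.\tag{6}$$

(Step 2: an influential coordinate) We claim that $I_j^D(f_k)>\tau$ for some $j$ and $k$. Assume otherwise, and let $P_k$ be the polynomial of $U_{1-\gamma}f_k$. Then $\sum_kP_k=1$ identically.

Write $P_k^+$ and $P_k^-$ for the positive and negative parts, and put $F_k=P_k^+/\sum_lP_l^+$. The $F_k$ form a probability distribution on cells. Since $\sum_lP_l^+=1+\sum_lP_l^-$, we have $|F_k-P_k|\le2\sum_lP_l^-$. By invariance, $\|F_k-P_k\|_2\le2s^2\zeta$ on Gaussian inputs.

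For each coordinate $j$ and nonconstant basis function $\chi$, draw an independent standard Gaussian vector $g_{j,\chi}$. For each cause $z$ of $\Gamma$, put

$$G^z_{j,\chi}=\langle g_{j,\chi},w_z^i\rangle,\qquad\text{where } i\text{ is the level of }\chi.$$

Each $G^z$ consists of independent standard Gaussians. By (1), for every $c$-bit $\{z,z'\}$,

$$\mathbb E\,P_k(G^z)P_l(G^{z'})=\langle U_{1-\gamma}f_k,\ Q_cU_{1-\gamma}f_l\rangle.$$

The right side differs from $\langle f_k,Q_cf_l\rangle$ by at most

$$\max_{m\ge0}\rho^m\big(1-(1-\gamma)^{2m}\big)\le2\gamma/(1-\rho).$$

All $P_k$ and $F_k$ have norm at most 1. So replacing $P_k,P_l$ by $F_k,F_l$ changes the left side by at most $4s^2\zeta$.

Given the Gaussians, assign each cause $z$ of $\Gamma$ independently to cell $k$ with probability $F_k(G^z)$. Restrict $T$ to the representatives of the cells used. Replace each representative by a $u$ gate over the causes assigned to its cell. The result is a NAT over the causes of $\Gamma$ whose bits are given by $\psi$.

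There are at most $s^4$ pairs of cells. By (3), the expected error of this NAT on $\Gamma$ is at most $\Phi+\delta$. By (6) this is less than $opt(\Gamma)$, a contradiction. The claim follows. Label $a$ with such a coordinate $j$, and let $k$ be the corresponding cell.

(Step 3: labels of right vertices) The cells depend on $a$, but the label of a right vertex $v$ must not. Identify the causes $(v,x)$ with $\Omega^N$ under the uniform distribution. In each of the two orders, choose $b+1$ initial segments of this set such that every initial segment is within measure $1/b$ of one of them.

The intersection of any cell with this set has the form $(S_1\setminus S_2)\cap(S_3\setminus S_4)$, where $S_1,S_2$ are initial segments of the first order and $S_3,S_4$ are initial segments of the second. It is therefore within measure $4/b\le\tau/8$ of one of at most $(b+1)^4$ sets that depend only on $T$ and $v$.

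Let $List(v)$ contain every coordinate whose influence $I^D$ on the indicator of one of these sets is at least $\tau/8$. Then $|List(v)|\le\Lambda$. Any coordinate with influence at least $\tau/2$ on the indicator of a cell, restricted to $v$, belongs to $List(v)$. This follows from the seminorm property and $\sqrt{\tau/2}-\sqrt{\tau/8}=\sqrt{\tau/8}$. Label $v$ with a uniform member of its list, or arbitrarily if the list is empty.

The function $f_k$ is the average over edges $e=(a,v)$ of these restricted indicators, with coordinates permuted by $\sigma_e$. Influence is convex and at most 1 on indicators. So, for at least a fraction $\tau/2$ of the edges at $a$, coordinate $\sigma_e^{-1}(j)$ has influence at least $\tau/2$ on the indicator of cell $k$ restricted to $v$. Each such edge is satisfied with probability at least $1/\Lambda$. The value of the game is therefore at least $\delta\tau/(2\Lambda)>\xi$. □

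**Example 2.** *For $k=2$, the core of Theorem 7 has eight causes, $opt(\Gamma)\ge1/8$ and $L=3+2\sqrt2$. With $d=6$ we have $L^{1-d}<1/6700$. Thus, even when a six-level NAT contradicts fewer than one bit in 6,700, it is UG-hard to find any NAT with error below 12%.*

## 8. The Tradeoff between Depth and Fault Tolerance

Theorem 10 is the main result.

**Theorem 10.** *There is an absolute constant $A$ such that the following holds for all $d\ge3$ and $0<\varepsilon\le1/100$, where $p=1/(1+\varepsilon^{-1/(2d-2)})$.*

1. *A randomized algorithm, with expected time polynomial in $n$, $d$ and $1/\varepsilon$, takes any pattern with $opt_d(\pi)\le\varepsilon$ and returns, with probability at least $2/3$, a NAT $T$ of unrestricted depth such that*
$$err(T,\pi)\le\min\Big\{7p,\ \ \frac12-\frac1{16}\Big(\frac12-p\Big)\Big\}.$$
2. *For fixed $d$ and $\varepsilon$, it is UG-hard to distinguish patterns with $opt_d(\pi)\le\varepsilon$ from patterns with*
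$$opt(\pi)>\max\Big\{\frac p4,\ \ \frac12-A\Big(\frac12-p\Big)\Big\}.$$

Proof: (1) Run Algorithms 2 and 3 repeatedly and keep the best NAT. By Theorem 5, the expected error of Algorithm 3 is below the second target by at least $\beta/480=\Omega(1/d)$. If $K<12$, then $7p>1/2$ and only the second target matters. If $K\ge12$, Theorem 4 gives expected error at most $6/K\le6.5p$. By Markov's inequality, $O(d)$ runs of each algorithm meet both targets with probability at least $2/3$.

(2) It suffices to prove hardness for each of the two thresholds.

For the first, use Theorem 7 with $k=\lceil K\rceil\ge2$. Then $L^{1-d}\le K^{2-2d}=\varepsilon$ and $opt(\Gamma)\ge1/(4k)>p/4$. Apply Theorem 9 with $\delta$ small enough.

For the second, let $A=16A_0^2$, so that $A(1/2-p)=8A_0^2\beta$. If this is at least $1/2$, the first threshold is the larger one and we are done. Otherwise $(4A_0\beta)^{-2}>16$. Take $\Gamma$ from Theorem 8 with $m=\lfloor(4A_0\beta)^{-2}\rfloor$. Since

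$$1-K^{-2}=\beta(1+1/K)^2\le4\beta\le\frac1{A_0\sqrt m},$$

$\Gamma$ has stretch $L=K^2$, and $L^{1-d}=\varepsilon$. Since $m\ge(4A_0\beta)^{-2}/2$,

$$opt(\Gamma)\ge\tfrac12-4\sqrt2\,A_0^2\beta>\tfrac12-A(\tfrac12-p)>0.$$

In particular, $\Gamma$ has bits of both values. Theorem 9 with $\delta$ small enough completes the proof. □

An algorithm whose error met the threshold in part (2) would distinguish the two cases, because the error of its output can be computed. Also $1/(2K)\le p\le1/K$ and $1/2-p=\frac12\tanh\frac{\ln(1/\varepsilon)}{4d-4}$. These facts give the two estimates stated in Section 1. Letting the depth grow gives the following.

**Corollary 1.** *For every fixed $0<\delta\le1/100$, it is UG-hard to distinguish $opt(\pi)\le\delta$ from $opt(\pi)>1/2-\delta$. This holds even if the NAT in the first case has depth $O(\delta^{-1}\log(1/\delta))$. Hence, if the UGC holds and NP $\not\subseteq$ BPP, the best constant approximation ratio for maximizing the number of bits of a partial pattern matched by a NAT is exactly $1/2$.*

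Proof: Apply Theorem 10 (2) with $\varepsilon=\delta$ and $d=1+\lceil A\ln(1/\delta)/(8\delta)\rceil$. Then $A(1/2-p)\le A\ln(1/\delta)/(8d-8)\le\delta$. An approximation ratio above $(1/2+\delta)/(1-\delta)$ would distinguish the two cases, and $\delta$ is arbitrarily small. A single gate attains the ratio $1/2$. □

## 9. Conclusion

Missing bits alone are harmless for extraction at any depth [5]. Once wrong bits are also present, depth governs what an efficient algorithm can guarantee. For $d\ge3$ levels and a fraction $\varepsilon\le1/100$ of wrong bits, races of random bipartitions attain error $O(\varepsilon^{1/(2d-2)})$ and stay $\Omega(\min\{1,\log(1/\varepsilon)/d\})$ below $1/2$. Assuming the UGC and NP $\not\subseteq$ BPP, neither quantity can be improved by more than an absolute constant factor.

The lower bounds concern worst-case partial patterns over many causes, with time measured in the size of the pattern. They do not apply to full patterns, or to time measured in the size of a complete CPT. Error is counted on PCI bits, and we have not related it to a distance between CPTs. The exact constants remain open, as does the need for the logarithmic factor in Theorem 6 when the output must keep depth $d$.
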